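# Fibers of multi-way contingency tables given rounded conditionals: disclosure thresholds, table counts and cell bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tables of rates are often published in place of confidential counts, and published rates are rounded. The protection they give depends on the set of integer tables that have the same sample size $N$ and the same rounded rates.

We describe this fiber for almost every table of a fixed format, for an arbitrary collection of conditionals rounded to precision $\varepsilon$ and an arbitrary collection of exact margins. There are explicit rational exponents $1\le\alpha_1<\dots<\alpha_m<2$ such that a specified group of margins is disclosed exactly when $\varepsilon$ falls below $N^{-\alpha_i}$. Each threshold is located up to a constant factor. For one $I\times J$ conditional the exponent is $(IJ-1)/(IJ-J)$. Between thresholds, the number of tables is asymptotic to the volume of an explicit section of the linear relaxation, that section gives asymptotically sharp cell bounds, and a bounded number of moves connects the fiber. For the conditionals of a directed acyclic graph, the last threshold is $1/N$ if and only if the Wermuth condition holds.

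## 1. Introduction

Slavković, Zhu and Petrović [12], answering a question of Dobra et al. [6], compared the fiber of a table given a conditional $[A|B]$ and the sample size with its fiber given the margin $[AB]$. They showed that the compatible margins correspond to the solutions of a linear Diophantine equation. Its coefficients come from the denominators of the released fractions, so the method needs those fractions to be exact. Their paper ends by asking how rounding affects disclosure risk, and when an integral approximates the number of tables well.

Earlier work on this kind of release has mainly concerned cell bounds for a given data set. See Slavković and Fienberg [11] for two-way tables, and Wright and Smucker [14] for a knapsack formulation of the unrounded problem. Smucker, Slavković and Zhu [13] give relaxation bounds that can allow for rounding, and observe large gaps between linear and integer bounds. Sage and Wright [10] compute the possible counts from a rounded conditional. We know of no earlier determination of the precision at which disclosure begins.

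**Problem 1.1.** For a given collection of conditionals, determine how many digits can be released before the underlying margins are disclosed, and describe the fiber at each precision.

The setting is as follows. Finitely many variables, each with at least two levels, define $d$ cells. A *table* is a vector $n\in\mathbb Z_{\ge0}^d$ with total $N$. A *release* consists of:

- a collection $\mathcal M$ of margins, given exactly and always including $N$;
- a collection $\mathcal C$ of conditionals $[A|B]$, given after rounding. Here $A$ and $B$ are disjoint sets of variables, $A\neq\emptyset$, and $B$ may be empty.

Index the entries of all the conditionals by $k\in\mathcal K$. Entry $k$ is a ratio $c_k(n)=a_k(n)/b_k(n)$, where the linear forms $a_k$ and $b_k$ are counts in $[AB]$ and $[B]$. To round to precision $\varepsilon\in(0,1]$, divide $\mathbb R$ into consecutive half-open intervals of length $\varepsilon$ and report the interval containing each $c_k(n)$.

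Let $P(n)$ be the convex set of real arrays $x\ge0$, with all $b_k(x)>0$, that give the same release as $n$. The fiber is
$$\mathcal F_\varepsilon(n)=P(n)\cap\mathbb Z^d .$$
The format and the collections are fixed, $N\to\infty$, and $\varepsilon$ may depend on $N$. *Almost all tables* means a fraction $1-o(1)$ of the tables with total $N$. In particular, tables with some $b_k(n)=0$ can be ignored.

The main result, Theorem 2.2, solves Problem 1.1 for every release and almost all tables. It has three groups of consequences: (1) the size of the fiber, in Section 2.3; (2) cell bounds and connecting moves, in Sections 3.1 and 3.2; and (3) thresholds for directed acyclic graphs, in Section 3.3. Section 4 gives examples, and the longer proofs are in Appendix A.

The proof uses the quantitative non-divergence theorem of Kleinbock and Margulis [7]. Combining that theorem with a filtration defined by a submodular function is an idea of Aka, Breuillard, Rosenzweig and de Saxcé [1] and of Breuillard and de Saxcé [4]. Using it to produce integer points follows the approach of Beresnevich [2]. Non-divergence concerns Lebesgue-typical parameters, whereas our rates are rational and are computed from the very table whose uniqueness is in question. Disclosure therefore needs a further argument, which is given in Appendix A.4.

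## 2. The space of tables with given rounded conditional frequencies

### 2.1 Table space filtration

Let $\Delta$ be the open probability simplex in $\mathbb R^d$. For $p\in\Delta$, let $M(p):\mathbb R^d\to\mathbb R^{\mathcal K}$ be the constraint matrix with rows
$$M_k(p)=a_k-c_k(p)\,b_k .$$
The same formula defines $M(x)$ for any $x\geq 0$ with all $b_k(x)>0$, and scaling $x$ does not change it. For a subspace $V\subseteq\mathbb R^d$, put
$$\rho(V)=\max_{p\in\Delta}\operatorname{rank}M(p)|_V .$$

For $S\subseteq\mathcal C$, let $V_S$ be the space of real arrays whose $\mathcal M$-margins vanish and whose $[AB]$ margin vanishes for every $[A|B]\in\mathcal C\setminus S$. The tables in $n+V_S$ form an ordinary fiber given margins. Define
$$\Phi(\alpha)=\max_{S\subseteq\mathcal C}\{\dim V_S-\alpha\,\rho(V_S)\},\qquad \alpha>0. \tag{1}$$
This function is convex and piecewise linear. Let $\alpha_1<\dots<\alpha_m$ be its breakpoints, and set $\alpha_0=0$ and $\alpha_{m+1}=\infty$.

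**Proposition 2.1.**

(a) On each interval $(\alpha_i,\alpha_{i+1})$ a single space $V_i$ attains the maximum in (1), and
$$V_{\mathcal C}=V_0\supsetneq V_1\supsetneq\dots\supsetneq V_m=V_\emptyset .$$

(b) Every breakpoint lies in $[1,2)$.

(c) For $\alpha\ge1$, one may replace $\rho(V_S)$ in (1) by $\tau(S)$, the number of algebraically independent entries of the conditionals in $S$.

The proof is in Appendix A.2. Put $\Lambda_i=V_i\cap\mathbb Z^d$ and
$$P_i(n)=P(n)\cap(n+V_i).$$
Volume on cosets of $V_i$ is normalized so that $\Lambda_i$ has covolume one.

**Theorem 2.2 (Disclosure thresholds).** Let $0\le i\le m$.

(a) If $i=0$ or $\varepsilon N^{\alpha_i}\to0$, then $\mathcal F_\varepsilon(n)\subseteq n+V_i$ for almost all tables $n$.

(b) If $i=m$ or $\varepsilon N^{\alpha_{i+1}}\to\infty$, then for almost all $n$ the tables in $P_i(n)$ affinely span $n+V_i$, and their number is $(1+o(1))\operatorname{vol}P_i(n)$.

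Part (b) is proved in Section 2.2, and part (a) in Appendix A.4. We say that $\varepsilon$ is *in phase $i$* when both hypotheses hold. In that case the release determines a linear function of the table if and only if the function vanishes on $V_i$.

**Corollary 2.3.** Suppose $[A|B]\in\mathcal C$ and the margin $[AB]$ does not vanish on $V_0$. Let $i$ be the least index for which it vanishes on $V_i$. Then the release determines $[AB]$ for almost all tables if $\varepsilon N^{\alpha_i}\to0$, and for almost no tables if $\varepsilon N^{\alpha_i}\to\infty$.

In particular, if $m\ge1$, then $N^{-\alpha_m}$ is the threshold for $\mathcal F_\varepsilon(n)$ to equal the fiber given $\mathcal M$ and all the margins $[AB]$.

*Proof.* Apply part (a) with index $i$ and part (b) with index $i-1$. For the last statement, argue in the same way with $i=m$, and note that every table in $n+V_\emptyset$ lies in $\mathcal F_\varepsilon(n)$. ∎

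Precision $N^{-2}$ suffices to identify each fraction separately. Since $\alpha_m<2$, the margins are always disclosed at a polynomially coarser precision. For a fixed format, they can then be recovered in time polynomial in the length of the release, by finding any one table in the fiber with Lenstra's algorithm [9].

**Remark.** These statements also hold with probability tending to one when $n$ is multinomial and its cell probabilities are drawn from any fixed density on $\Delta$. The uniform density gives the uniform law on tables, a bounded density gives at most a constant multiple of that law, and the general case follows by truncation.

### 2.2 The space of tables and integer points in thin polyhedra

The sets $P(n)$ are long in some directions and thin in others. We measure them in the Euclidean norm
$$|u|_{x,\varepsilon}=\big(|u|^2+\varepsilon^{-2}|M(x)u|^2\big)^{1/2}.$$
Two facts follow directly from the definition of $M$. First,
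$$M_k(x)(y-x)=M_k(x)y=b_k(y)\,\big(c_k(y)-c_k(x)\big). \tag{2}$$
Second, with constants depending only on the format and the collections,
$$\max_k|c_k(x)-c_k(y)|\le\varepsilon\quad\Longrightarrow\quad |\cdot|_{x,\varepsilon}\asymp|\cdot|_{y,\varepsilon}. \tag{3}$$

Take a coset of $V_i$ that contains an integer array of total $N$. Partition its points $x\ge0$ with all $b_k(x)>0$ according to their rounded conditionals, and call the parts *$i$-pieces*. Pieces are convex, and $P_i(n)$ is the piece containing $n$. Put
$$\ell_j=\varepsilon^{-1/\alpha_j}\quad(1\le j\le m),\qquad \ell_{m+1}=1 .$$

**Proposition 2.4.** Fix $i$ and $\eta>0$. There are constants $C$ and $L_0$ with the following property. Whenever $N\ge L_0\ell_{i+1}$, all but a fraction $\eta$ of the tables lie in $i$-pieces $P$ that satisfy the conditions below, in the norm $|\cdot|_{x,\varepsilon}$ for every $x\in P$.

(i) $P$ contains a closed ball of its coset of radius $N/C$, and has diameter at most $CN$. Its volume is within a factor $C$ of $N^{\dim V_i}\varepsilon^{\rho(V_i)}$.

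(ii) For each $j\ge i$, the covering radius of $\Lambda_j$ in $V_j$ is at most $C\ell_{i+1}$.

(iii) If $i<m$, then $\Lambda_i/\Lambda_{i+1}$ has a basis in which the quotient norm of the vector with real coordinates $z$ lies between $\ell_{i+1}|z|/C$ and $C\ell_{i+1}|z|$.

We call such pieces *regular*. The proof is in Appendix A.3. Their integer points are counted by a standard argument.

**Lemma 2.5.** Let $P$ be a bounded convex set in a $q$-dimensional Euclidean space, containing a closed ball of radius $R$. Let $\Lambda$ be a translate of a lattice with covering radius at most $\lambda R$, where $\lambda<1$. If volume is normalized by $\Lambda$, then
$$(1-\lambda)^q\operatorname{vol}P\le|P\cap\Lambda|\le(1+\lambda)^q\operatorname{vol}P .$$
Moreover, for each $x\in P$ the subset $(1-\lambda)x+\lambda P$ of $P$ meets $\Lambda$.

*Proof.* Put the center of the ball at the origin, so that $\lambda P$ contains the ball of radius $\lambda R$. The Voronoi regions of the points of $P\cap\Lambda$ then lie in $(1+\lambda)P$ and cover $(1-\lambda)P$. The set $(1-\lambda)x+\lambda P$ contains a closed ball of radius $\lambda R$, hence a point of $\Lambda$. ∎

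*Proof of Theorem 2.2(b).* The hypothesis says that $\ell_{i+1}/N\to0$. Thus Lemma 2.5 applies to each regular piece with $\lambda=C^2\ell_{i+1}/N\to0$, and this gives the count.

Apply the last assertion of the lemma near the supremum and the infimum of a linear form. When $\lambda<1/2$, it shows that a form which is nonconstant on $P$ is nonconstant on its integer points. Hence those points span the coset. Since $\eta$ was arbitrary, the result follows. ∎

### 2.3 Size of the table space

**Theorem 2.6.** In phase $i$, almost all tables satisfy
$$|\mathcal F_\varepsilon(n)|=(1+o(1))\operatorname{vol}P_i(n).$$
For every sequence $\varepsilon=\varepsilon(N)$, including those at a threshold, the ratio of $|\mathcal F_\varepsilon(n)|$ to
$$\max_{S\subseteq\mathcal C}\;N^{\dim V_S}\,\varepsilon^{\rho(V_S)} \tag{4}$$
is bounded above and away from zero in probability, for a uniformly random table $n$.

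*Proof.* The first statement combines the two parts of Theorem 2.2.

For the second, it suffices to treat subsequences on which each $\varepsilon N^{\alpha_j}$ has a limit in $[0,\infty]$. Let $i\ge0$ be the largest index with a finite limit. The maximum in (4) is attained at one of the spaces $V_j$. The ratio of the terms for $V_{j-1}$ and $V_j$ is a positive power of $\varepsilon N^{\alpha_j}$. Hence the term for $V_i$ is comparable to (4).

Proposition 2.4 and Lemma 2.5 give the lower bound. If $i=0$ or $\varepsilon N^{\alpha_i}\to0$, they also give the upper bound, by Theorem 2.2(a).

Otherwise $i\ge1$ and $\varepsilon\asymp N^{-\alpha_i}$. Fix a large $L$ such that $\varepsilon'=(L/N)^{\alpha_i}\ge\varepsilon$. For almost all $n$ the fiber lies in $n+V_{i-1}$, and by (2) it lies within $O(N)$ of $n$ in the norm $|\cdot|_{n,\varepsilon'}$. If the $(i-1)$-piece of $n$ at precision $\varepsilon'$ is regular, the fiber therefore lies in a bounded dilate of that piece. Lemma 2.5 bounds its size by a constant times $N^{\dim V_{i-1}}(\varepsilon')^{\rho(V_{i-1})}$, which is comparable to (4). ∎

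So the volume of the full relaxation counts the tables correctly above the first threshold. In each later phase the integral must be taken over the section $P_i(n)$.

## 3. Implications for cell bounds and Markov moves

### 3.1 Cell bounds

**Corollary 3.1.** In phase $i$, for almost all $n$ and simultaneously for all linear forms $\phi$,
$$0\le\sup_{P_i(n)}\phi-\max_{\mathcal F_\varepsilon(n)}\phi\le o(1)\Big(\sup_{P_i(n)}\phi-\inf_{P_i(n)}\phi\Big).$$
The same holds for lower bounds.

*Proof.* By Theorem 2.2(a), the fiber is the set of integer points of $P_i(n)$. Use the last assertion of Lemma 2.5, with $\phi(x)$ approaching the supremum. ∎

Thus linear programming gives asymptotically sharp bounds once the disclosed margins are added as equations. Within a phase, those margins account for the leading-order gap between the linear and integer bounds of a typical table.

### 3.2 Markov moves

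A Markov basis in the sense of Diaconis and Sturmfels [5] connects all fibers of a constraint matrix. For the observed fiber alone, the number of moves needed is bounded independently of the sample size and the number of digits.

**Corollary 3.2.** In phase $i$, for almost all $n$, the fiber $\mathcal F_\varepsilon(n)$ is connected by a suitable basis of $\Lambda_i$ together with one move for each vertex of the polytope $\overline{P_i(n)}$. The number of these moves is bounded in terms of $d$ and $|\mathcal K|$.

*Proof.* Let $P=P_i(n)$ be regular and contain the fiber, and assume $q=\dim V_i\ge1$. Put the center of its inner ball, of radius $R=N/C$, at the origin. The covering radius is at most $\lambda R$, where $\lambda\to0$. Let $h$ be the gauge of $\overline P$. Then $h$ is subadditive, it is at most the norm divided by $R$, and $\{h<1\}\subseteq P$.

For each vertex $y$, choose $v_y\in\Lambda_i$ within $\lambda R$ of $y/(4q)$. A table $x$ with $h(x)\ge1/4$ is a nonnegative combination of at most $q$ vertices, with coefficients summing to $h(x)$. Some vertex $y$ has coefficient at least $1/(4q)$, and so
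$$h(x-v_y)\le h(x)-\frac1{4q}+\lambda .$$
For small $\lambda$, repeating this step stays in the fiber and reaches $\{h<1/4\}$.

All successive minima of $\Lambda_i$ are at most $2\lambda R$, so $\Lambda_i$ has a basis of vectors of length $O(\lambda R)$. Any two tables in $\{h<1/4\}$ are joined by basis steps that stay within $O(\lambda R)$ of the segment between them, and hence inside $P$. Finally, $\overline P$ has at most $d+2|\mathcal K|$ facets, which bounds its number of vertices. ∎

### 3.3 Thresholds for directed acyclic graphs

Let the variables be the vertices of a DAG, with $d_v$ levels at vertex $v$. Suppose that $N$ and all the conditionals $[v\,|\operatorname{pa}(v)]$ are released. The *family* of $v$ is $\operatorname{fa}(v)=\{v\}\cup\operatorname{pa}(v)$. The *Wermuth condition* says that any two parents of a vertex are adjacent.

For a nonempty vertex set $F$, put $w(F)=\prod_{v\in F}(d_v-1)$. For a vertex set $S$, let $e(S)$ be the sum of $w(F)$ over the nonempty sets $F$ that lie in the family of some vertex of $S$ and in the family of no vertex outside $S$.

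**Theorem 3.3.** The last exponent of this release is
$$\alpha_m=\max_{S\ne\emptyset}\frac{e(S)}{\sum_{v\in S}(d_v-1)\prod_{u\in\operatorname{pa}(v)}d_u}.$$
It equals $1$ if and only if the DAG satisfies the Wermuth condition.

*Proof.* The dimension formula for hierarchical models [8] gives $e(S)=\dim V_S-\dim V_\emptyset$. Any positive conditional tables on a DAG are realized by their product, so the denominator is $\tau(S)$. It can also be written as
$$\tau(S)=\sum_{v\in S}\ \sum_{F:\ v\in F\subseteq\operatorname{fa}(v)}w(F).$$
No set $F$ occurs twice here, since $v$ must be its last vertex in a topological order. Thus $e\ge\tau$ for the set of all vertices, and the formula follows from Proposition 2.1.

Under the Wermuth condition, every subset $F$ of a family is a clique, and so lies in the family of its last vertex. If $F$ contributes to $e(S)$, that vertex belongs to $S$. Hence $e(S)\le\tau(S)$ for every $S$.

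If the condition fails, take $S$ to be the set of all vertices. A pair of nonadjacent parents then contributes to $e(S)$ but not to $\tau(S)$. ∎

## 4. Examples

### 4.1 One conditional

Release $N$ and $[A|B]$, where $A$, $B$ and the remaining variables have $I$, $J$ and $K$ joint levels. Then
$$\Phi(\alpha)=\max\{IJK-1-\alpha J(I-1),\ IJ(K-1)\},\qquad \alpha_1=\frac{IJ-1}{J(I-1)} .$$
The $2\times2\times2$ format of [12, Section 4.1] has exponent $3/2$. A five-level response reported for two groups has exponent $9/8$.

Under the uniform law on $\Delta$, the $J$ conditional distributions are independent Dirichlet$(K,\dots,K)$ vectors. Let $D_j$ be the probability that such a vector rounds to the $j$th released distribution. If $\varepsilon N^{\alpha_1}\to\infty$, Theorem 2.6 gives, for almost all tables,
$$|\mathcal F_\varepsilon(n)|\sim\frac{N^{IJK-1}}{(IJK-1)!}\prod_{j=1}^J D_j .$$
If $\varepsilon N^{\alpha_1}\to0$, the fiber is almost always exactly the fiber given $[AB]$.

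### 4.2 Two partial conditionals

Let $A$ be binary, and let $B_1$ and $B_2$ have two and five levels. Release $N$, $[A|B_1]$ and $[A|B_2]$. The seven rates are algebraically independent: whenever the two ranges of rates overlap in their interiors, group sizes can be chosen to give a common overall rate.

| $S$ | both | $[A\vert B_2]$ | $[A\vert B_1]$ | $\emptyset$ |
|---|---|---|---|---|
| $\dim V_S$ | 19 | 16 | 10 | 8 |
| $\tau(S)$ | 7 | 5 | 2 | 0 |

The margin $[AB_1]$ is disclosed at $N^{-3/2}$, and $[AB_2]$ at $N^{-8/5}$. In the three phases the fiber has size of order $N^{19}\varepsilon^7$, $N^{16}\varepsilon^5$ and $N^8$.

Released alone, $[A|B_2]$ has exponent $9/5$. Publishing the second breakdown therefore makes $[AB_2]$ recoverable from fewer digits.

### 4.3 A collider

Take binary variables and the DAG $X\to Z\leftarrow Y$. Then
$$\Phi(\alpha)=\max\{7-6\alpha,\ 5-4\alpha,\ 0\}.$$
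The margins $[X]$ and $[Y]$ are disclosed at $N^{-1}$, and the entire table at $N^{-5/4}$. The second disclosure is due to integrality alone, since even the exact conditionals leave a segment of real tables.

## 5. Conclusions

For any collection of rounded conditionals and exact margins, the function $\Phi$ determines which margins of a typical table are disclosed, at what precision, and how many tables remain. It is computed from finitely many ranks and does not involve the data.

The results are asymptotic for a fixed format. They do not cover sparse tables or a prescribed vector of cell probabilities, and the constants are not explicit. It also remains open whether the probability of disclosure has a limit when $\varepsilon N^{\alpha_i}$ tends to a positive constant.

## Appendix A. Proofs

### A.1 A differentiation identity

Write $\dot a$ for the linear part of an affine function $a$.

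**Lemma A.1.** Let $a$ and $b$ be affine functions on a real affine space, with $b(z_0)\ne0$. Let $u$ be a differentiable vector field near $z_0$ such that
$$\dot a(u(z))\,b(z)=\dot b(u(z))\,a(z).$$
Put $\mu=\dot a-\dfrac{a(z_0)}{b(z_0)}\dot b$ and $t=\dfrac{\dot b(u(z_0))}{b(z_0)}$. Then $\mu\circ Du(z_0)=t\mu$.

*Proof.* Subtracting a multiple of $b$ from $a$ changes neither the hypothesis nor $\mu$. So assume $a(z_0)=0$. Then $\mu=\dot a$ and $\dot a(u(z_0))=0$. Differentiating the hypothesis at $z_0$ in a direction $v$ leaves
$$\dot a(Du(z_0)v)\,b(z_0)=\dot b(u(z_0))\,\dot a(v). \qquad ∎$$

Put $W(p)=\ker M(p)$. For $u\in\mathbb R^d$, let $T_u$ be the diagonal matrix on $\mathbb R^{\mathcal K}$ with entries $b_k(u)/b_k(p)$. For $E\subseteq\mathcal K$, let $\pi_E$ be the coordinate projection onto $E$, and put
$$V_E=\{u\in V_{\mathcal C}:\ a_k(u)=b_k(u)=0\text{ for all }k\notin E\}.$$
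This agrees with $V_S$ when a subcollection $S$ is identified with its set of entries.

**Lemma A.2.** Let $U\subseteq V\subseteq\mathbb R^d$ be subspaces and $p\in\Delta$. Suppose that $\operatorname{rank}M(x)|_U$ is constant for $x\in p+V$ near $p$. Let $E$ be the set of $k$ for which $b_k$ is not identically zero on $U\cap W(p)$. Then
$$T_uM(p)V\subseteq M(p)U\quad\text{for all }u\in U\cap W(p),\qquad \pi_EM(p)V\subseteq M(p)U .$$
If $U\subseteq V_{\mathcal C}$, then also $U\cap W(p)\subseteq V_E$.

*Proof.* By constancy of rank, $u$ extends to a smooth field $u(x)\in U\cap W(x)$ for $x\in p+V$ near $p$. Lemma A.1, applied to each pair $a_k,b_k$, gives $M(p)\,Du(p)=T_uM(p)$ on $V$. Since $Du(p)$ takes values in $U$, the first inclusion follows.

Choose $u$ with $b_k(u)\ne0$ for all $k\in E$. Then $\pi_E$ is a polynomial in $T_u$ without constant term. Since $T_u$ maps $M(p)V$ into $M(p)U\subseteq M(p)V$, the second inclusion follows.

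The last assertion holds because $a_k=c_k(p)b_k$ on $W(p)$. ∎

Call $p\in\Delta$ *generic* if, for all $E$ and $k$, each of the maps
$$\pi_EM(p),\qquad M(p)|_{V_E},\qquad M_k(p)|_{V_E},\qquad (M(p),b_k)|_{V_E}$$
has the largest rank that it attains on $\Delta$. Generic points form an open set of full measure.

Each $c_k$ is nonconstant. Hence, at a generic point, $M_k(p)$ vanishes on $V_E$ only if both $a_k$ and $b_k$ do.

### A.2 Proof of Proposition 2.1

For every real subspace $U\subseteq V_{\mathcal C}$, put $f_\alpha(U)=\dim U-\alpha\rho(U)$. At a point $p$ where $M(p)|_U$ has rank $\rho(U)$,
$$f_\alpha(U)=\dim(U\cap W(p))-(\alpha-1)\dim M(p)U. \tag{5}$$
Let $\Psi(\alpha)$ be the maximum of $f_\alpha$ over all these subspaces. It is convex and piecewise linear. We first study its maximizers, and then show that $\Psi=\Phi$.

*The chain.* The function $\rho$ is submodular, as one sees at a point where the four ranks involved are all maximal. Therefore the sum of two maximizers of $f_\alpha$ is a maximizer.

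Between consecutive breakpoints of $\Psi$, all maximizers have the same dimension. So the maximizer is unique, and it is the same throughout the interval. At a breakpoint, the maximizer from the left has the largest dimension among all maximizers, and so it contains the one from the right.

By (5), the maximizer for $\alpha<1$ is $V_{\mathcal C}$, so there is no breakpoint below $1$. For large $\alpha$ the maximizer is the largest space with $\rho=0$. This is $V_\emptyset$, because every $c_k$ is nonconstant.

*The maximizers are defined by margins.* Let $\alpha>1$ not be a breakpoint, and let $U$ be the maximizer. Choose a generic $p$ at which $M(p)|_U$ has rank $\rho(U)$. Lemma A.2, with $V=\mathbb R^d$, gives a set $E$ such that
$$U\cap W(p)\subseteq V_E,\qquad M(p)V_E\subseteq\pi_EM(p)\mathbb R^d\subseteq M(p)U .$$
By (5), $f_\alpha(V_E)\ge f_\alpha(U)$. Hence $U=V_E$.

The same argument now applies at every generic $p$. It gives the same set $E$ each time, because $k\in E$ exactly when adjoining $b_k$ raises the rank of $M(p)|_U$.

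Permuting the levels of the variables preserves $V_{\mathcal C}$ and $f_\alpha$. By uniqueness it preserves $U$, and hence $E$. These permutations are transitive on the entries of each conditional, so $E$ is a subcollection $S$. We have shown that
$$U=V_S,\qquad M(p)U=\pi_SM(p)\mathbb R^d\quad\text{for every generic }p. \tag{6}$$
Thus $\Psi=\Phi$, which proves (a).

Since $M_k(p)=b_k(p)\,dc_k(p)$, the generic rank of $\pi_SM(p)$ is $\tau(S)$. So $\rho(V_S)\le\tau(S)$ for every $S$, with equality for the sets $S$ in (6). This proves (c), by continuity in $\alpha$.

*The bound $\alpha_m<2$.* Let $U=V_{m-1}$ and let $p$ be generic. The map $u\mapsto T_u$ on $U\cap W(p)$ has kernel $V_\emptyset$. If $\mathfrak t$ denotes its image, then
$$\alpha_m=\frac{\dim U-\dim V_\emptyset}{\rho(U)}=1+\frac{\dim\mathfrak t}{\rho(U)} .$$
We may assume $\mathfrak t\ne0$, so the set $E$ of Lemma A.2 is nonempty.

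For each conditional, the $[B]$ counts of $u$ sum to zero. A nonzero $T_u$ therefore has a negative entry, and so $\pi_E\notin\mathfrak t$. Choose $y\in M(p)\mathbb R^d$ with no zero coordinate. By Lemma A.2, the map $T\mapsto Ty$ embeds $\mathfrak t\oplus\mathbb R\pi_E$ in $M(p)U$. Hence $\dim\mathfrak t<\rho(U)$, which completes (b). ∎

### A.3 Proof of Proposition 2.4

A function $\psi$ is *$(C_0,\gamma)$-good* on a set if, for every ball $D$ in that set and every $\theta>0$,
$$\big|\{x\in D:|\psi(x)|<\theta\}\big|\le C_0\big(\theta/\sup\nolimits_D|\psi|\big)^\gamma|D| .$$
Polynomials of bounded degree are good with uniform constants, by [7, Proposition 3.4] and rescaling. Up to a change of constants, the property is preserved by taking square roots and by multiplying by a function bounded between two positive constants.

We use the following form of [7, Theorem 5.2]; see also [3, Theorem 1].

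> **Theorem (Kleinbock–Margulis).** Let $D\subset\mathbb R^q$ be a ball and let $h:3^gD\to\mathrm{GL}_g(\mathbb R)$ be continuous. Suppose that, for every nonzero primitive subgroup $\Gamma\subseteq\mathbb Z^g$, the covolume of $h(x)\Gamma$ in its span is $(C_0,\gamma)$-good on $3^gD$ and has supremum at least $\kappa>0$ on $D$. Then the set of $x\in D$ for which $h(x)\mathbb Z^g$ has a nonzero vector shorter than $\theta$ has measure at most $C_1\theta^\gamma|D|$. Here $C_1$ depends only on $q,g,C_0,\gamma,\kappa$.

Put $V=V_i$. If $V=0$ the proposition is trivial, so assume $V\ne0$. Fix a generic point $p_0$. Choose $\delta>0$ so small that all arrays of total one within $3^{d+1}\delta$ of $p_0$ are generic points of $\Delta$.

For $p_1\in\Delta$ with $|p_1-p_0|\le\delta$, let $D$ be the ball of radius $2\delta$ about $p_1$ in $p_1+V$. In Steps 1–3, constants may depend on $p_0$ and $\delta$, but not on $p_1$ or $\varepsilon$. The letter $\kappa$ denotes a positive constant that may change from line to line.

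**Step 1: ranks within one coset.** We claim that for every subspace $U\subseteq V$ and every $\alpha\ge1$, some $p\in D$ satisfies
$$\dim U-\alpha\operatorname{rank}M(p)|_U\le\Phi(\alpha). \tag{7}$$
Choose $p\in D$ maximizing this rank, and let $E$ be given by Lemma A.2. The space $U'=V\cap V_E$ contains $U\cap W(p)$, and
$$M(p)U'\subseteq\pi_EM(p)V\subseteq M(p)U .$$
Also $U'$ has the form $V_{E'}$, so $M(p)|_{U'}$ has rank $\rho(U')$ by genericity. Comparing kernels and images as in (5), the left side of (7) is at most $f_\alpha(U')\le\Phi(\alpha)$.

**Step 2: the quotient lattices.** Fix $j$ with $i<j\le m$. For a subspace $U\subseteq V$, the volume element of $|\cdot|_{p,\varepsilon}$ on $U$ is $G_U(p)^{1/2}$ times the standard one, where
$$G_U(p)=\sum_{s\ge0}\varepsilon^{-2s}g_{U,s}(p).$$
Here $g_{U,0}=1$, and $g_{U,s}$ is the sum of the squared $s\times s$ minors of $M(p)|_U$ in an orthonormal basis of $U$.

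For a given dimension of $U$, let $s$ be the least nonnegative integer with $\dim U-\alpha_js\le\Phi(\alpha_j)$. By (7), $\sup_Dg_{U,s}>0$. This supremum is continuous in $(p_1,U)$, and these pairs range over a compact set. Consequently
$$\sup_DG_U^{1/2}\ge\kappa\,\varepsilon^{-s}\ge\kappa\,\ell_j^{\,\dim U-\Phi(\alpha_j)}. \tag{8}$$
For $U=V_{j-1}$ and $U=V_j$, genericity gives the two-sided estimate
$$G_U^{1/2}\asymp\varepsilon^{-\rho(U)}=\ell_j^{\,\dim U-\Phi(\alpha_j)}\quad\text{throughout }3^dD. \tag{9}$$

Give $\Lambda_{j-1}/\Lambda_j$ the quotient norm divided by $\ell_j$. Let $h(p)$ be the positive square root of its Gram matrix in a fixed basis. A primitive subgroup has the form $(U\cap\mathbb Z^d)/\Lambda_j$, where $U$ is rational and $V_j\subseteq U\subseteq V_{j-1}$. Its covolume is
$$\psi_U(p)=\ell_j^{\,\dim V_j-\dim U}\;\frac{\det(U\cap\mathbb Z^d)}{\det\Lambda_j}\left(\frac{G_U(p)}{G_{V_j}(p)}\right)^{1/2},$$
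where $\det$ denotes standard covolume.

Since $\det(U\cap\mathbb Z^d)\ge1$, estimates (8) and (9) give $\sup_D\psi_U\ge\kappa$. The function $G_U\prod_kb_k^2$ is a polynomial in $p$ of degree at most $2|\mathcal K|$. By (9), $\psi_U^2$ is therefore a polynomial of bounded degree times a function bounded between two positive constants. So the $\psi_U$ are good with uniform constants.

The Kleinbock–Margulis theorem now shows that, outside a fraction $O(\theta^\gamma)$ of $D$, the rescaled quotient lattice has no nonzero vector shorter than $\theta$. Its covolume is comparable to $1$, by (9). Minkowski's second theorem then bounds all its successive minima in terms of $\theta$. In a reduced basis, the original quotient norm is therefore comparable to $\ell_j|z|$, with constants depending on $\theta$.

Impose this condition for all $j>i$. The case $j=i+1$ gives (iii). The covering radius of $\Lambda_{j-1}$ is at most the sum of those of $\Lambda_j$ and $\Lambda_{j-1}/\Lambda_j$. On $V_m$ the norm is the standard one, and $\ell_j$ is nonincreasing in $j$. This gives (ii).

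**Step 3: distance from the rounding boundaries.** If $a_k$ and $b_k$ vanish on $V$, then $c_k$ is constant on each coset of $V$.

For every other $k$, genericity gives a direction in $V$ along which $c_k$ has nonzero derivative at $p_0$. We may assume $\delta$ was chosen so that these derivatives stay bounded away from zero within $3\delta$ of $p_0$. There are $O(1/\varepsilon)$ relevant endpoints of rounding intervals. By Fubini's theorem, outside a fraction $O(\theta)$ of $D$, each such $c_k(p)$ is at distance at least $\theta\varepsilon$ from every endpoint.

For such a point $p$, equation (2) shows that $p+v$ is positive and has the same rounded conditionals as $p$ whenever $v\in V$ and $|v|_{p,\varepsilon}\le\kappa\theta$. So a piece containing $Np$ contains a ball of radius $\kappa\theta N$. By (2), its diameter is $O(N)$. Since $G_V^{1/2}\asymp\varepsilon^{-\rho(V)}$, its volume is as stated in (i).

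Call $p$ *good* if it satisfies the conditions of Steps 2 and 3. By (3), a piece containing $Np$ for some good $p$ satisfies (i)–(iii) in the norm at each of its points.

**Step 4: from volume to tables.** Let $\nu$ be the sum of the normalized volume measures on all cosets $n+V$, where $n$ is an integer array of total $N$, restricted to $N\Delta$. Tile each coset by translates of a fixed fundamental parallelepiped of $\Lambda_i$. This shows that the mass of $\nu$ is asymptotic to the number of tables. It also shows that $\nu$, rescaled by $1/N$ and normalized, converges weakly to the uniform law on $\Delta$.

Cover all but a fraction $\eta/4$ of $\Delta$ by finitely many balls with centers $p_0$ and radii $\delta$ as above. After scaling by $N$, each ball meets $O(N^{d-1-\dim V})$ cosets. Its intersection with any one of them lies in a set $ND$. By Steps 2 and 3, the points of that intersection that are not good have volume $O((\theta+\theta^\gamma)N^{\dim V})$.

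Hence we can fix $\theta$, and with it $C$, so that regular pieces carry at least a fraction $1-\eta/2$ of $\nu$ for all large $N$. By Lemma 2.5, each regular piece $P$ contains at least $(1-C^2/L_0)^d\operatorname{vol}P$ tables. The pieces are disjoint and $N\ge L_0$. For large $L_0$, the regular pieces therefore contain at least a fraction $1-\eta$ of all tables. ∎

### A.4 Proof of Theorem 2.2(a)

The next lemma concerns two lattice points at which a ratio of affine functions nearly agrees. Outside a hypersurface, the relative change in the denominator is close to a finite set. It is essential that this set does not depend on the functions.

**Lemma A.3.** For every integer $g\ge1$ and every $R\ge1$ there is a finite set $\mathcal E\subset\mathbb R$ such that, for each $\sigma>0$, some $\xi>0$ has the following property.

Let $a$ and $b$ be affine functions on $\mathbb R^g$ with coefficients at most $R$ in absolute value. Then there is a nonzero polynomial $Q$ of degree at most $g$ such that
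$$\operatorname{dist}\big(\dot b(u)/b(z),\ \mathcal E\big)<\sigma$$
whenever $z,u\in\mathbb Z^g$ satisfy $|z|,|u|\le R$, $Q(z)\ne0$, and
$$b(z)\ge\frac1R,\qquad \Big|\dot a-\frac{a(z)}{b(z)}\dot b\Big|\ge\frac1R,\qquad |\dot a(u)b(z)-\dot b(u)a(z)|\le\xi. \tag{10}$$

*Proof.* There are finitely many sets $\Pi$ of integer pairs $(z,u)$ with $|z|,|u|\le R$. For each $\Pi$, consider the real functions that are affine in $z$, linear in $u$, and zero on $\Pi$. Choose a basis of this space, and write it as the coordinates of $H_\Pi(z)u$. Here $H_\Pi(z)$ is a matrix with $g$ columns and affine entries.

Let $Q_\Pi$ be a minor of $H_\Pi$ of the largest size that is not identically zero, with $Q_\Pi=1$ if there is none. Its degree is at most $g$.

Suppose $(z_0,u_0)\in\Pi$ and $Q_\Pi(z_0)\ne0$. Then $H_\Pi$ has constant rank near $z_0$. Fix a smooth local field $u(z)$ with $u(z_0)=u_0$ and $H_\Pi(z)u(z)=0$. Let $\mathcal E$ consist of $0$ and the real eigenvalues of the finitely many matrices $Du(z_0)$ obtained in this way.

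Given $a$, $b$ and $\xi$, let $\Pi$ be the set of pairs satisfying the last inequality in (10), and take $Q=Q_\Pi$. Suppose that, for some $\sigma$, this choice fails along a sequence $\xi\to0$. Pass to a subsequence on which $\Pi$ and the failing pair $(z_0,u_0)$ are constant, and on which $a$ and $b$ converge.

For the limiting functions, $\dot a(u)b(z)-\dot b(u)a(z)$ vanishes on $\Pi$. It is therefore a linear combination of the coordinates of $H_\Pi(z)u$, and so it vanishes along the chosen field. Lemma A.1 applies, and $\mu\ne0$ by (10). Hence the limit of $\dot b(u_0)/b(z_0)$ is an eigenvalue of $Du(z_0)$, and belongs to $\mathcal E$. This is a contradiction. ∎

We prove Theorem 2.2(a) by induction on $i$. The case $i=0$ holds by definition.

Let $i\ge1$ and $\varepsilon N^{\alpha_i}\to0$. Put $V=V_{i-1}$ and $V'=V_i$. By induction, after discarding a fraction $o(1)$ of the tables we may assume that $\mathcal F_\varepsilon(n)\subseteq n+V$. Since $\alpha_i\ge1$, equation (6) applies to $V'$. Write $V'=V_S$ accordingly.

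Fix $\eta>0$, and let $C$ and $L_0$ be given by Proposition 2.4 for the index $i-1$. For a constant $L\ge\max(L_0,2C^2)$, to be chosen below, put
$$\varepsilon'=(L/N)^{\alpha_i}.$$
At precision $\varepsilon'$ we have $\ell_i=N/L$, and $\varepsilon/\varepsilon'\to0$.

Discard the tables that lie outside the regular $(i-1)$-pieces at precision $\varepsilon'$. Also discard those for which $n/N$ lies outside a fixed compact set $\Omega$ of generic points. For a suitable $\Omega$ and large $N$, this removes a fraction at most $2\eta$. Implied constants below may depend on $\eta$, but not on $L$ or $N$.

**Step 1: coordinates on a piece.** Let $P$ be a regular piece. Choose a table $n_0\in P$ and write $\|\cdot\|=|\cdot|_{n_0,\varepsilon'}$. Use the basis in Proposition 2.4(iii) to identify $V/V'$ with $\mathbb R^g$. For a table $n\in P$, let $z(n)\in\mathbb Z^g$ be the class of $n-n_0$. Then $|z(n)|=O(L)$.

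We claim that each value of $z$ is taken by a fraction $O(L^{-g})$ of the tables in $P$. By Proposition 2.4(ii) and (iii), each integer class with $|z|\le L$ has a representative in $\Lambda_{i-1}$ of norm $O(N)$. Suppose $T$ tables of $P$ share one value of $z$. Their translates by these representatives are distinct, so they give at least $\kappa L^gT$ lattice points, where $\kappa>0$ depends only on $g$. All these points lie in a bounded dilate of $P$. By Lemma 2.5, that dilate contains $O(|P\cap\mathbb Z^d|)$ lattice points. The claim follows.

**Step 2: applying Lemma A.3.** Take $k\notin S$ such that $a_k$ and $b_k$ do not both vanish on $V$. On $n_0+V$, define
$$a(x)=\frac{M_k(n_0)x}{\varepsilon'N},\qquad b(x)=\frac{b_k(x)}N .$$
Both functions are constant along $V'$, so they are affine functions of $z$. Their values at $n_0$ lie in $[0,1]$. Their linear parts are $O(\|v\|/N)$ at any $v\in V$, so their linear coefficients are $O(1/L)$.

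Let $n\in P$ be a remaining table and put $p=n/N$. Let $n'\in\mathcal F_\varepsilon(n)$ and $u=n'-n\in V$. By (2) and (3), $\|u\|=O(N)$, so the class of $u$ has length $O(L)$. We check the three conditions in (10) at $z=z(n)$.

First, $b(z)=b_k(p)$ is bounded below on $\Omega$.

Second, by (2),
$$\dot a-\frac{a(z)}{b(z)}\dot b=\frac{M_k(p)}{\varepsilon'N}.$$
By genericity and compactness, there is $v\in V$ with $|v|=1$ and $|M_k(p)v|$ bounded below. We have $\|v\|=O(1/\varepsilon')$, so the class of $v$ has length $O(L/(\varepsilon'N))$. The displayed form therefore has norm at least a positive constant divided by $L$.

Third, again by (2),
$$|\dot a(u)b(z)-\dot b(u)a(z)|=b_k(p)\,\frac{|M_k(p)u|}{\varepsilon'N}\le\frac{\varepsilon}{\varepsilon'}\to0 .$$

Thus Lemma A.3 applies with some $R$ depending only on $\eta$ and $L$. For any fixed $\sigma>0$ and all large $N$, it gives one polynomial for each of these $k$. Let $Q$ be their product. Then $Q$ is nonzero and has degree at most $g|\mathcal K|$, so it has $O(L^{g-1})$ integer zeros with $|z|=O(L)$. By Step 1, the tables with $Q(z(n))=0$ form a fraction $O(1/L)$ of the tables in $P$. This bound does not depend on $\sigma$.

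Fix $L$ so that this fraction is at most $\eta$, and discard those tables. This also fixes $R$ and $\mathcal E$, while $\sigma$ is still free. For every remaining $n$, every $n'\in\mathcal F_\varepsilon(n)$ and every $k\notin S$, we have
$$t_k:=\frac{b_k(u)}{b_k(n)}\quad\text{within }\sigma\text{ of some }t_k^*\in\mathcal E. \tag{11}$$
For the entries whose forms vanish on $V$, this holds with $t_k=t_k^*=0$. Choose equal values $t_k^*$ for entries with the same denominator.

**Step 3: using the sample size.** Suppose some $t_k^*$ is nonzero. Take the conditional containing that entry, which lies entirely outside $S$, and choose one entry for each level of its conditioning variables. Since $u$ has total zero, summing over these entries gives $\sum t_kb_k(p)=0$. Since $\sum b_k(p)=1$, it follows from (11) that
$$\Big|\sum t_k^*\,b_k(p)\Big|\le\sigma .$$
These forms $b_k$ have disjoint supports. So $\sum t_k^*b_k$ is a nonzero linear form, and it belongs to a finite list determined by $\mathcal E$.

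For small $\sigma$ and large $N$, at most a fraction $\eta$ of the tables satisfy such an inequality. Discard them. For the remaining tables, every $t_k^*$ is zero.

**Step 4: conclusion.** We now have
$$|b_k(u)|\le\sigma N,\qquad |a_k(u)|\le|b_k(u)|+|M_k(p)u|\le(\sigma+\varepsilon)N\qquad(k\notin S).$$
These forms cut out $V'$ inside $V_{\mathcal C}$. Hence some $v\in V'$ satisfies $|u-v|=O((\sigma+\varepsilon)N)$.

By (6), and since $M(p)|_{V'}$ has constant rank on the compact set $\Omega$, there is $v'\in V'$ with
$$M(p)v'=\pi_SM(p)(u-v),\qquad |v'|=O((\sigma+\varepsilon)N).$$
The coordinates of $M(p)(u-v-v')$ in $S$ vanish. The others equal $M_k(p)u$, and are at most $\varepsilon N$ in absolute value. By (3),
$$\|u-v-v'\|=O\big((\sigma+\varepsilon+\varepsilon/\varepsilon')N\big).$$
Choose $\sigma$ small in terms of $\eta$ and $L$. For large $N$, the quotient norm of $u$ is then less than $N/(CL)$. Since $u$ is integral, Proposition 2.4(iii) forces its class to be zero. That is, $u\in V'$.

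We have shown that $\mathcal F_\varepsilon(n)\subseteq n+V_i$ outside a fraction $4\eta+o(1)$ of the tables. Since $\eta$ was arbitrary, the induction is complete. ∎
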